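\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\m}{\mathfrak{m}}
\newcommand{\z}{\mathfrak{z}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}
\newcommand{\Ball}{\mathbb{B}}

\title{A Short Proof of the Differentiability of Probability Functions under Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contador, P\'erez-Aros and Vilches proved that, under convexity, Slater and growth conditions, the probability function of a Gaussian mixture model is continuously differentiable, and they wrote its gradient as an integral over directions and mixture parameters. We give a short, self-contained proof of this theorem under the same hypotheses. The difficulty comes from the rays that never leave the feasible set, which earlier proofs handle by sequential arguments or by generalized differentiation. We observe that the Slater margin persists along the whole of such a ray. This yields one inequality, from which the existence and the continuity of the gradient each follow in a line. The uniform convergence of the Monte Carlo approximations is then obtained by a classical argument.

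\medskip
\noindent\textbf{Keywords} chance constraints $\cdot$ probability functions $\cdot$ Gaussian mixture models $\cdot$ spherical radial decomposition

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C15, 65K10
\end{abstract}

\section{Introduction}

In chance-constrained optimization, one looks for a decision $x\in\R^n$ solving
\[
\min f(x)\quad\text{s.t.}\quad \Phi(x):=\PP(g(x,\xi)\le 0)\ge p,
\]
where $f$ is a cost, $\xi$ is a random vector in $\R^m$, $g\colon\R^n\times\R^m\to\R$ describes the constraint, and $p\in(0,1)$ is the required level of safety. Gradient methods for this problem need $\Phi$ to be differentiable, and they need a formula for $\nabla\Phi$ that can be sampled.

For Gaussian $\xi$ and $g$ convex in its second argument, van Ackooij and Henrion \cite{vAH} obtained such a formula from the \emph{spherical radial decomposition}, which expresses $\Phi$ as an average of probabilities $e$ along rays issuing from the mean. Hantoute, Henrion and P\'erez-Aros \cite{HHP} treated nonsmooth constraints, and Contador, P\'erez-Aros and Vilches \cite{CPV} extended the gradient formula to Gaussian mixtures with possibly uncountably many components. More recent work concerns infinite-dimensional random vectors \cite{WS} and the Lipschitz continuity of the gradient \cite{vACOP}. Our subject is the main result of \cite{CPV}, stated below as Theorem~\ref{thm:gradient}.

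A ray that meets the boundary of the set $\{z: g(x,z)\le0\}$ is called a \emph{finite direction} at $x$, and there $e$ is differentiated by the implicit function theorem. The delicate case is an \emph{infinite direction}, which stays in the set forever but may become finite after an arbitrarily small change of $x$. The established treatment of this case has several stages. One proves that the exit radius tends to infinity along sequences of nearby points, that $e$ is continuous, and that the gradients of $e$ tend to zero along those sequences. It remains to show that $e$ is differentiable at $x$ itself. This takes a further mean value argument in \cite{vAH}. In \cite{CPV}, it is done by estimating Fr\'echet subdifferentials, as in \cite{HHP}, and applying subdifferential criteria for Lipschitz continuity and strict differentiability \cite[Theorems 4.15 and 4.17]{Mord}.

We replace all of these stages by one inequality. A convex function that is bounded above on a half-line is nonincreasing. Hence, along an infinite direction at $x$, the constraint is satisfied everywhere with at least the margin that it has at the mean. If $M(r)$ bounds $\|\nabla_xg\|$ at radius $r$, in units of that margin, then the constraint at another decision $y$ can be active or violated at radius $r$ only if
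\[
M(r)\,\|y-x\|\ge1 .
\]
Chebyshev's inequality now gives $|e(y)-e(x)|\le\kappa\|y-x\|^2$, and the gradient formula for finite directions gives $\|\nabla e(y)\|\le\kappa\|y-x\|$. The proof therefore needs no subdifferentials, no extraction of subsequences, and no preliminary continuity result for the radius or for $e$.

The monotonicity property just used is classical \cite[Section 8]{Rock}, but we are not aware of its having been applied in this way. This application is our contribution. The treatment of finite directions is that of \cite{vAH} (see also \cite[Lemma 3 and Theorem 2]{HHP}), and we include it in full. No result of the works cited above is assumed.

Section~\ref{sec:notation} describes the model. Section~\ref{sec:gradient} states the differentiability theorem, and Section~\ref{sec:MC} states the accompanying approximation theorem of \cite{CPV}. Section~\ref{sec:example} illustrates the argument with an example. All proofs are in the appendix, and the new step is Claim~2 of Appendix~\ref{app:diff}.

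\section{Notation and Preliminaries}\label{sec:notation}

We keep the notation of \cite{CPV} where possible. The symbol $\|\cdot\|$ stands for the Euclidean norm and the associated operator norm, $\Ball_\varepsilon(x)$ for the open ball of radius $\varepsilon$ about $x$, and $\Sph$ for the unit sphere of $\R^m$.

\subsection{Spherical Radial Decomposition}

In polar coordinates, a standard Gaussian vector in $\R^m$ is a product $R\Theta$ of independent factors. The direction $\Theta$ has the uniform law $\zeta_\Theta$ on $\Sph$, and the length $R$ has the continuous density
\[
\chi(r)=\frac{r^{m-1}\exp(-r^2/2)}{2^{m/2-1}\Gamma(m/2)},\qquad r\ge0 .
\]

\subsection{Gaussian Mixture Models}

Let $(\CC,\mathcal F,\m)$ be a probability space, and let $\z\colon\CC\to\R^m$ and $\LL\colon\CC\to\R^{m\times m}$ be measurable. As in \cite{CPV}, we assume throughout that, for some $\eta_0>0$,
\begin{equation}\label{eq:bounded}
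\|\z(c)\|+\|\LL(c)\|\le\eta_0\qquad\text{for all }c\in\CC .
\end{equation}
The vector $\xi$ is generated by drawing a parameter $C$ from $\m$ and then, given $C=c$, drawing $\xi$ from $\mathcal N(\z(c),\LL(c)\LL(c)^\top)$. Thus
\begin{equation}\label{eq:law}
\xi\overset{d}{=}\z(C)+R\,\LL(C)\Theta,\qquad\text{with $C$, $R$, $\Theta$ independent.}
\end{equation}
We write $\nu:=\zeta_\Theta\otimes\m$ and define the \emph{radial probability function} by
\[
e_c(x,v):=\PP\big(g(x,\z(c)+R\,\LL(c)v)\le0\big),\qquad x\in\R^n,\ (v,c)\in\Sph\times\CC .
\]
A point $\bar x$ is a \emph{$\z$-uniform Slater point} if, for some open neighborhood $U$ of $\bar x$ and some $\gamma_0>0$,
\begin{equation}\label{eq:slater}
g(x,\z(c))<-\gamma_0\qquad\text{for all $x\in U$ and $\m$-almost all $c\in\CC$.}
\end{equation}

\section{Gradient of Probability Functions under Gaussian Mixture Models}\label{sec:gradient}

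We first record that $\Phi$ is the average of the radial probability function, and that the null set in \eqref{eq:slater} may be chosen independently of $x$, with a weak inequality.

\begin{proposition}\label{prop:wellposed}
Let $g$ be continuous. For each $x\in\R^n$, the function $(v,c)\mapsto e_c(x,v)$ is measurable and
\begin{equation}\label{eq:Phi}
\Phi(x)=\int_{\Sph\times\CC}e_c(x,v)\,d\nu(v,c).
\end{equation}
If \eqref{eq:slater} holds, then $\tilde\CC:=\{c\in\CC: g(x,\z(c))\le-\gamma_0\text{ for all }x\in U\}$ is measurable and $\m(\tilde\CC)=1$.
\end{proposition}

Even for a single Gaussian, differentiability can fail if $\nabla_xg$ grows too quickly in $z$ \cite[Proposition 2.2]{vAH}. We use the same restriction as \cite{CPV}.

\begin{definition}[Exponential growth condition]
The function $g$ satisfies the \emph{exponential growth condition} at $\bar x$ if, for some $\varepsilon,a,b>0$,
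\begin{equation}\label{eq:growth}
\|\nabla_xg(x,z)\|\le a\exp(b\|z\|)\qquad\text{for all }(x,z)\in\Ball_\varepsilon(\bar x)\times\R^m .
\end{equation}
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{CPV}}]\label{thm:gradient}
Suppose that $g\colon\R^n\times\R^m\to\R$ is continuously differentiable and is convex in its second argument. Let $\bar x$ be a $\z$-uniform Slater point at which the exponential growth condition holds. Then $\Phi$ is continuously differentiable on a neighborhood $U'$ of $\bar x$, and
\begin{equation}\label{eq:gradPhi}
\nabla\Phi(x)=\int_{\Sph\times\CC}\nabla_xe_c(x,v)\,d\nu(v,c)\qquad\text{for all }x\in U'.
\end{equation}
\end{theorem}

We deduce this from Theorem~\ref{thm:ray} in Appendix~\ref{app:diff}, which shows that the integrand exists for all $(x,v,c)\in U'\times\Sph\times\tilde\CC$, is uniformly bounded, and is given explicitly by \eqref{eq:grade}.

\section{Approximation of Probability Functions via Monte Carlo Simulation}\label{sec:MC}

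Given independent samples $(v_i,c_i)$, $i\ge1$, from $\nu$, formulas \eqref{eq:Phi} and \eqref{eq:gradPhi} lead to the estimators
\[
\Phi_N(x)=\frac1N\sum_{i=1}^Ne_{c_i}(x,v_i),\qquad
\nabla\Phi_N(x)=\frac1N\sum_{i=1}^N\nabla_xe_{c_i}(x,v_i).
\]
Their consistency also follows from Theorem~\ref{thm:ray}. In the statement we spell out the smoothness and convexity of $g$, which \cite{CPV} carries over implicitly from Theorem~\ref{thm:gradient}.

\begin{theorem}[{\cite[Theorem 2]{CPV}}]\label{thm:MC}
Suppose that the hypotheses of Theorem~\ref{thm:gradient} hold at every point of a compact set $X\subset\R^n$. Then, almost surely, $\Phi_N\to\Phi$ and $\nabla\Phi_N\to\nabla\Phi$ uniformly on $X$.
\end{theorem}

\section{Finite and Infinite Directions: An Example}\label{sec:example}

Take $n=m=1$, $g(x,z)=xz-1$, $\z(c)=0$ and $\LL(c)=c$, with any mixing law on $\CC=(0,1]$. The hypotheses of Theorem~\ref{thm:gradient} hold at every point. The direction $v=1$ is infinite for $x\le0$, where $e_c(x,1)=1$. For $x>0$ it is finite, with
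\[
e_c(x,1)=\int_0^{1/(cx)}\chi(r)\,dr,\qquad
\nabla_xe_c(x,1)=-\frac{1}{cx^2}\,\chi\Big(\frac1{cx}\Big).
\]
At the transition point $x=0$, the function $g$ equals $-1$ along the entire ray. A violation at a nearby point $y$ must overcome this margin, so that
\[
0\le e_c(0,1)-e_c(y,1)\le\PP(cR|y|\ge1)\le c^2\,\mathbb E[R^2]\,y^2\le y^2 .
\]
Hence the derivative at $0$ exists and vanishes. Appendix~\ref{app:diff} shows that convexity makes every infinite direction behave in this way.

The same constraint shows that \eqref{eq:bounded} cannot simply be dropped. If $\CC=(0,\infty)$ and $C=1/|Z|$ with $Z$ standard normal, then $\xi$ is a standard Cauchy variable, and $\Phi(x)=1-\pi^{-1}\arctan|x|$ is not differentiable at $0$.

\appendix

\section{Well-Posedness of the Probability Function}

\begin{proof}[Proof of Proposition~\ref{prop:wellposed}]
For fixed $x$, the set $\{(r,v,c): g(x,\z(c)+r\LL(c)v)\le0\}$ is measurable. By \eqref{eq:law}, Tonelli's theorem applied to its indicator gives the measurability of $e$ and \eqref{eq:Phi}. Since $g$ is continuous, $\tilde\CC$ does not change when $U$ is replaced by a countable dense subset. It is therefore a countable intersection of measurable sets of full measure.
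\end{proof}

\section{Differentiability of the Probability Function}\label{app:diff}

Assume the hypotheses of Theorem~\ref{thm:gradient}, and let $U'$ be an open ball about $\bar x$ contained in $U\cap\Ball_\varepsilon(\bar x)$. Put
\[
M(r):=\frac a{\gamma_0}\exp\big(b\eta_0(1+r)\big).
\]
Because of the factor $\exp(-r^2/2)$ in $\chi$, there is a finite constant $\kappa$ such that, for all $r\ge0$,
\begin{equation}\label{eq:kappa}
r\chi(r)M(r)\le\kappa,\qquad r\chi(r)M(r)^2\le\kappa,\qquad \mathbb E[M(R)^2]\le\kappa .
\end{equation}
We call $(v,c)$ a \emph{finite direction} at $x$ if $g(x,\z(c)+\rho\LL(c)v)=0$ for some $\rho>0$, and an \emph{infinite direction} otherwise. The next statement corresponds to \cite[Theorem 3]{CPV}.\footnote{The minus sign in \eqref{eq:grade} is omitted in formula (16) of \cite{CPV}. This does not affect the statement of Theorem~\ref{thm:gradient}.}

\begin{theorem}\label{thm:ray}
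For every $(v,c)\in\Sph\times\tilde\CC$, the function $e_c(\cdot,v)$ is continuously differentiable on $U'$, and its gradient has norm at most $\kappa$. If $(v,c)$ is an infinite direction at $x\in U'$, then $\nabla_xe_c(x,v)=0$. If it is a finite direction, then the root $\rho$ is unique and
\begin{equation}\label{eq:grade}
\nabla_xe_c(x,v)=-\chi(\rho)\,\frac{\nabla_xg(x,z)}{\langle\nabla_zg(x,z),\LL(c)v\rangle},\qquad\text{where } z=\z(c)+\rho\LL(c)v .
\end{equation}
\end{theorem}

\begin{proof}
Fix $(v,c)$ and write
\[
h(x,r):=\gamma_0^{-1}g(x,\z(c)+r\LL(c)v),\qquad e(x):=e_c(x,v)=\PP(h(x,R)\le0).
\]
The function $h$ is $C^1$ and is convex in $r$. By the definition of $\tilde\CC$, \eqref{eq:bounded} and \eqref{eq:growth},
\begin{equation}\label{eq:h}
h(x,0)\le-1\quad\text{and}\quad\|\nabla_xh(x,r)\|\le M(r)\qquad\text{for all } x\in U',\ r\ge0 .
\end{equation}
Let $D$ be the set of those $x\in U'$ for which $h(x,\cdot)$ has a positive zero.

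\medskip
\noindent\textbf{Claim 1} (finite directions)\textbf{.} \emph{For $x\in D$, the positive zero $\rho=\rho(x)$ is unique. The set $D$ is open, $e$ is $C^1$ on $D$ with gradient \eqref{eq:grade}, and}
\begin{equation}\label{eq:finite}
\|\nabla e(x)\|\le\rho\,\chi(\rho)M(\rho)\le\kappa .
\end{equation}

\noindent\emph{Proof of Claim 1.} Let $h(x,\rho)=0$ with $\rho>0$. A convex function lies above its tangents, so $-1\ge h(x,0)\ge-\rho\,\partial_rh(x,\rho)$, that is,
\begin{equation}\label{eq:slope}
\partial_rh(x,\rho)\ge1/\rho>0 .
\end{equation}
Now $h(x,\cdot)$ is negative on $[0,\rho)$, where it lies below its chord, and positive on $(\rho,\infty)$, where it lies above its tangent at $\rho$. Hence the zero is unique and $e(x)=\int_0^{\rho(x)}\chi(r)\,dr$. By \eqref{eq:slope} and the implicit function theorem, the zero continues to a positive $C^1$ function near $x$. Thus $D$ is open, $\rho$ and $e$ are $C^1$ on $D$, and
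\[
\nabla e(x)=-\chi(\rho)\,\frac{\nabla_xh(x,\rho)}{\partial_rh(x,\rho)} .
\]
This is \eqref{eq:grade}, and \eqref{eq:finite} follows from \eqref{eq:h}, \eqref{eq:slope} and \eqref{eq:kappa}.

\medskip
\noindent\textbf{Claim 2} (infinite directions)\textbf{.} \emph{At every $x\in U'\setminus D$, the function $e$ is differentiable, $\nabla e(x)=0$, and $\nabla e$ is continuous.}

\smallskip
\noindent\emph{Proof of Claim 2.} Here $h(x,\cdot)$ is negative on all of $[0,\infty)$, so $e(x)=1$. For $0\le r<t$, convexity gives
\[
h(x,r)\le\Big(1-\frac rt\Big)h(x,0)+\frac rt\,h(x,t)\le-1+\frac rt .
\]
Letting $t\to\infty$, we find that $h(x,r)\le-1$ for \emph{every} $r\ge0$. By \eqref{eq:h} and the mean value theorem on the ball $U'$, we get $h(y,r)\le-1+M(r)\|y-x\|$. Therefore, for all $y\in U'$ and $r\ge0$,
\begin{equation}\label{eq:key}
h(y,r)\ge0\quad\Longrightarrow\quad M(r)\,\|y-x\|\ge1 .
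\end{equation}
By \eqref{eq:key}, Chebyshev's inequality and \eqref{eq:kappa},
\[
0\le e(x)-e(y)=\PP(h(y,R)>0)\le\PP\big(M(R)\|y-x\|\ge1\big)\le\kappa\|y-x\|^2 .
\]
So $e$ is differentiable with zero gradient at each point of $U'\setminus D$. Finally, for $y\in D$, combining \eqref{eq:finite} at $y$ with \eqref{eq:key} at $r=\rho(y)$ gives
\[
\|\nabla e(y)\|\le r\chi(r)M(r)\le r\chi(r)M(r)^2\,\|y-x\|\le\kappa\|y-x\| .
\]
Since $\nabla e$ vanishes on $U'\setminus D$, this proves that $\nabla e$ is continuous at $x$.

\medskip
The two claims together prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
In \eqref{eq:Phi} we may integrate over $\Sph\times\tilde\CC$. On this set, Theorem~\ref{thm:ray} shows that the difference quotients of $e_c(\cdot,v)$ in each coordinate are bounded by $\kappa$ on $U'$ and converge to the partial derivatives, which are therefore measurable in $(v,c)$. By dominated convergence, the partial derivatives of $\Phi$ exist on $U'$ and are given by \eqref{eq:gradPhi}. The integrand there is continuous in $x$ and bounded by $\kappa$, so they are continuous, again by dominated convergence.
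\end{proof}

\section{Numerical Approximation of Probability Functions}

What remains is the classical uniform law of large numbers \cite{Jennrich}. For completeness we include its usual one-sided proof (see \cite[Chapter 16]{Ferguson}).

\begin{proof}[Proof of Theorem~\ref{thm:MC}]
Cover $X$ by finitely many of the balls $U'$, and remove the corresponding null sets from $\CC$. Write $w=(v,c)$ and $w_i=(v_i,c_i)$, and let $\psi(x,w)$ be any of the $2(n+1)$ functions
\[
\pm\big(e_c(x,v)-\Phi(x)\big),\qquad\pm\big(\partial_{x_j}e_c(x,v)-\partial_{x_j}\Phi(x)\big),\quad j=1,\dots,n .
\]
By \eqref{eq:Phi} and Theorems~\ref{thm:gradient} and~\ref{thm:ray}, for $x\in X$ the function $\psi$ is uniformly bounded, continuous in $x$, measurable in $w$, and has $\nu$-mean zero.

Fix $\eta>0$. For $x\in X$ and $\delta>0$, put $\psi_{x,\delta}(w):=\sup\{\psi(y,w):y\in X\cap\Ball_\delta(x)\}$. This function is measurable, since the supremum may be taken over a countable dense set, and it converges boundedly to $\psi(x,w)$ as $\delta\downarrow0$. Hence $\int\psi_{x,\delta(x)}\,d\nu<\eta$ for some $\delta(x)>0$. Choose a finite set $Y\subset X$ such that the balls $\Ball_{\delta(y)}(y)$, $y\in Y$, cover $X$. By the strong law of large numbers, almost surely,
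\[
\limsup_{N\to\infty}\ \sup_{x\in X}\frac1N\sum_{i=1}^N\psi(x,w_i)
\le\max_{y\in Y}\ \lim_{N\to\infty}\frac1N\sum_{i=1}^N\psi_{y,\delta(y)}(w_i)<\eta .
\]
Applying this to each choice of $\psi$ and to $\eta=1,\frac12,\frac13,\dots$ proves the theorem.
\end{proof}

\end{document}
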